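\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\gra}{\operatorname{gra}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{\bfseries Pair Monotonicity with an Unknown Nonlinear Kernel:\\ A Tseng-Type Algorithm and Its Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We seek a zero of $A+B$ in a real Hilbert space, where $A$ is single-valued, $B$ is set-valued, and both may be non-monotone. Le, Mazgouri and Th\'era proved that a generalized Tseng algorithm converges when one knows a linear kernel $v$ making the pairs $(A,v)$ and $(B,v)$ monotone. We show that the kernel can be unknown and nonlinear, and that pair monotonicity is needed only for the sum and only at one solution. It suffices that $v$ be strongly monotone and Lipschitz continuous, with condition number $\kappa$, relative to a reference mapping such as the identity. A Tseng step followed by a weighted average of past points then reaches the residual $O(N^{-\arcsin(1/\kappa)/\pi})$ in $N$ iterations. A matching lower bound shows that, in infinite dimension, no deterministic or randomized algorithm has a better order on this class. We also prove strong convergence when the pair $(A+B,v)$ is monotone, and linear convergence under an error bound.
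\end{abstract}

\paragraph{Keywords:} Pair monotonicity, non-monotone inclusion, Tseng algorithm, Minty condition, oracle complexity.

\paragraph{Mathematics Subject Classification (MSC 2020):} 47H05, 47J25, 49J53, 90C60.

\section{Introduction}

Let $\HH$ be a real Hilbert space. Given $A:\HH\to\HH$ and $B:\HH\rightrightarrows\HH$, we want to solve
\begin{equation}\label{pb}
0\in A(x)+B(x).
\end{equation}
Optimality conditions, variational inequalities and equilibrium problems all take this form. If both operators are maximally monotone and $A$ is Lipschitz continuous, the forward--backward--forward algorithm of Tseng \cite{Tseng} converges, and its best residual after $N$ iterations is $O(N^{-1/2})$; see \cite{MS,SS}. Nonconvex models, however, rarely produce monotone operators.

\emph{Pair monotonicity}, due to Adly, Cojocaru and Le \cite{ACL}, treats such models by testing the increments of an operator against those of an auxiliary mapping $v$, which we call the \emph{kernel}. Proximal algorithms in this setting were developed in \cite{LDT,LMT1} with the help of the warped resolvents of \cite{BuiC}. Le, Mazgouri and Th\'era \cite{LMT} then obtained splitting algorithms for \eqref{pb}. Their result without strong monotonicity or cocoercivity, \cite[Theorem~3.4]{LMT}, concerns the iteration
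\begin{equation}\label{old}
y_k\in(\gamma B+v)^{-1}\bigl(v(x_k)-\gamma Ax_k\bigr),\qquad
v(x_{k+1})=v(y_k)+\gamma(Ax_k-Ay_k).
\end{equation}
It assumes that $v$ is linear, that $(A,v)$ and $(B,v)$ are monotone, that $(A,v)$ is $L$-Lipschitz continuous with $\gamma L<1$, and that a range condition holds. The conclusion is that $v(y_k)-v(x_k)\to0$. Further regularity gives weak convergence of the iterates, or convergence to zero of their distance to the solution set.

To run \eqref{old} one must know the kernel. Finding it is recognized as a central difficulty in \cite{LMT1}, where kernels are constructed for matrices and, locally, for smooth mappings. Running \eqref{old} with an approximate kernel is unsafe, since the iterates may then diverge for every stepsize (Example~\ref{ex1}).

Other recent work weakens monotonicity in different ways. In \cite{LTPV} the kernel is the identity and only the sum $A+B$ is monotone, while \cite{PR} works under semimonotonicity. In finite dimension, ellipsoid methods apply under the Minty condition, that is, under monotonicity at a single solution \cite{AFSZ,SFJ}. Closest to our question are the weighted Minty condition in \cite{AFSZ} and the treatment in \cite[Theorem~4.3]{DFZ} of contractions with respect to an unknown convex function whose gradient lies in a given finite-dimensional family. There the unknown object has finitely many parameters, and the bounds depend on the dimension. We know of no earlier dimension-free rate for \eqref{pb} with an unknown nonlinear kernel.

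The first contribution of this paper is an algorithm that never uses $v$ ($\mathbf{Algorithm~1}$). It works with a reference mapping $u$ chosen by the user. For $u=\Id$ it needs only $A$ and the ordinary resolvent of $B$. The kernel may be any mapping that is strongly monotone and Lipschitz continuous relative to $u$, with some condition number $\kappa\ge1$, and $(A+B,v)$ has to be monotone only at one solution. After $N$ iterations the algorithm returns $\hat w_N\in(A+B)(\hat y_N)$ with
\begin{equation}\label{headline}
\|\hat w_N\|\le132\,\kappa^3LR\;N^{-\frac1\pi\arcsin\frac1\kappa},
\end{equation}
where $L$ is the Lipschitz constant of $(A,u)$ and $R$ is the initial distance to that solution, measured through $u$ (Theorem~\ref{thm1}). The hypotheses of \cite[Theorem~3.4]{LMT} fall within the case $u=v$, $\kappa=1$. If $(A+B,v)$ is monotone, as it is in \cite{LMT}, we obtain strong convergence in place of weak convergence (Theorem~\ref{thm2}). Under an error bound, a restarted version ($\mathbf{Algorithm~2}$) converges linearly (Theorem~\ref{thm3}).

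The second contribution is that the order in \eqref{headline} is optimal for every $\kappa$. In infinite dimension, no algorithm using $N$ values of $A$, even a randomized one, can guarantee a residual below
\[
\frac{LR}{100\,\kappa^2}\;N^{-\frac1\pi\arcsin\frac1\kappa};
\]
see Theorem~\ref{thm4}. For fixed $\kappa$, the number of evaluations needed to reach the residual $\varepsilon$ is therefore exactly of order $(LR/\varepsilon)^{\pi/\arcsin(1/\kappa)}$.

The proofs use several classical ideas. The averaging weights are the Gr\"unwald--Letnikov weights of a fractional derivative \cite{Lubich}. For linear systems, lowering the order of a derivative is known to widen the sector of stability \cite{Matignon}. Our nonlinear counterpart, Lemma~\ref{key}, combines a standard energy identity for fractional derivatives (compare \cite{Alikhanov}) with a frequency-domain argument in the spirit of \cite{ZF}. We view the Tseng step as an inexact proximal step, as in \cite{SS}. The lower bound hides coordinates in the manner of \cite{CDHS,NY,WS}, and its kernel is a Toeplitz matrix with a Fisher--Hartwig jump \cite{BS}.

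Section~\ref{sec2} contains the definitions and the key inequality. The algorithms, their convergence and the lower bound are in Section~\ref{sec3}. Two examples follow in Section~\ref{sec4}, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $\HH$, and $\mathbb B$ for its closed unit ball. The range and graph of $F:\HH\rightrightarrows\HH$ are $\ran F$ and $\gra F$. For a real number $r$, put $r_+=\max\{r,0\}$.

\begin{definition}
Let $F:\HH\rightrightarrows\HH$ and $v:\HH\to\HH$. The pair $(F,v)$ is
\begin{itemize}
\item \emph{monotone} \cite{ACL} if $\langle w-w',v(y)-v(y')\rangle\ge0$ for all $(y,w),(y',w')\in\gra F$;
\item \emph{strongly monotone} if the same expression is at least $\alpha\|y-y'\|^2$ for some fixed $\alpha>0$;
\item \emph{monotone at} $x^*\in F^{-1}(0)$ if $\langle w,v(y)-v(x^*)\rangle\ge0$ for all $(y,w)\in\gra F$.
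\end{itemize}
\end{definition}

For $v=\Id$ the last property is the Minty condition. It is much weaker than the first. For instance, $F(x)=\operatorname{sign}(x)\sin^2x$ on $\R$ satisfies it at $0$, although no homeomorphism $v$ makes $(F,v)$ monotone.

\begin{definition}\label{cond}
Let $A,u,v:\HH\to\HH$. The pair $(A,u)$ is \emph{$L$-Lipschitz continuous} \cite{LMT} if $\|Ax-Ay\|\le L\|u(x)-u(y)\|$ for all $x,y$. For $\kappa\ge1$, we call $v$ \emph{$\kappa$-conditioned relative to $u$} if there is $\mu>0$ such that, for all $x,y$,
\[
\langle v(x)-v(y),u(x)-u(y)\rangle\ge\mu\|u(x)-u(y)\|^2,\qquad
\|v(x)-v(y)\|\le\kappa\mu\|u(x)-u(y)\|.
\]
\end{definition}

Every strongly monotone and Lipschitz continuous mapping is $\kappa$-conditioned relative to $\Id$ for some $\kappa$. Every mapping is $1$-conditioned relative to itself.

\begin{definition}[see \cite{LMT}]
The operator $F$ is \emph{$R$-continuous at $0$ with modulus $\rho$} if $F(w)\subset F(0)+\rho(\|w\|)\mathbb B$ for all $w$ near $0$, where $\rho$ is nondecreasing and $\rho(r)\to\rho(0)=0$ as $r\downarrow0$. Its graph is \emph{sequentially weak-to-strong closed} if $(y_k,w_k)\in\gra F$, $y_k\rightharpoonup y$ and $w_k\to w$ imply $(y,w)\in\gra F$.
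\end{definition}

We need the following standard facts.

\begin{lemma}[\cite{BC}]\label{facts}
\begin{enumerate}[(a)]
\item Every monotone operator has a maximally monotone extension.
\item A maximally monotone operator has a closed convex set of zeros and a sequentially weak-to-strong closed graph.
\item If $Z\subset\HH$ is nonempty, closed and convex, and $T:\HH\to\HH$ is strongly monotone and Lipschitz continuous, then some $\bar q\in Z$ satisfies $\langle T\bar q,q-\bar q\rangle\ge0$ for all $q\in Z$.
\end{enumerate}
\end{lemma}

Next we define the averaging weights. For $a\in(0,1]$, set
\[
t_0=1,\qquad t_k=\prod_{i=1}^k\Bigl(1-\frac ai\Bigr),\qquad b_k=t_{k-1}-t_k\ge0\qquad(k\ge1).
\]
Since $1-r\le\mathrm e^{-r}$ and $\sum_{i\le k}1/i\ge\ln(k+1)$,
\begin{equation}\label{prod}
\prod_{i=1}^k\Bigl(1-\frac ci\Bigr)\le(k+1)^{-c}\qquad(0\le c\le1).
\end{equation}
Hence $t_k\downarrow0$ and $\sum_{j>k}b_j=t_k$. In particular $\sum_{j\ge1}b_j=1$. The binomial series gives, for $|\zeta|<1$,
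\begin{equation}\label{gen}
\sum_{k\ge0}t_k\zeta^k=(1-\zeta)^{a-1},\qquad 1-\sum_{j\ge1}b_j\zeta^j=(1-\zeta)^a.
\end{equation}
The difference of order $a$ of a sequence $z=(z_k)_{k\ge0}$ in $\HH$ is
\[
(Dz)_k=z_k-\sum_{j=1}^kb_jz_{k-j}.
\]

A general kernel is not a gradient, so it supplies no obvious distance that decreases along the iterates. The next lemma takes the place of such a decrease.

\begin{lemma}\label{key}
Let $a\in(0,1]$ and $0\le\sigma\le\cos(\pi a/2)$. Let $W:\HH\to\HH$ be such that $W-\Id$ is $\sigma$-Lipschitz continuous, and let $z_0,\dots,z_{N-1}\in\HH$ be arbitrary.
\begin{enumerate}[(a)]
\item For every $s\in(0,1)$,
\[
\sum_{k<N}s^k\langle(Dz)_k,W(z_k)\rangle\ge-\frac{(1-s)^{a-1}}{1-\sigma}\,\|W(0)\|^2.
\]
\item If $\sigma<\cos(\pi a/2)$ and $W(0)=0$, then
\[
\sum_{k<N}\langle(Dz)_k,W(z_k)\rangle\ge c\sum_{k<N}t_k\|z_k\|^2,\qquad
c:=\frac14\Bigl(1-\frac{\sigma}{\cos(\pi a/2)}\Bigr)>0.
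\]
\end{enumerate}
\end{lemma}

\begin{proof}
As $\sigma<1$, the mapping $\Id-W$ is a contraction, so $W$ has a unique zero $z^*$. Put $z_k=z^*$ for $k\ge N$ and $z_k=0$ for $k<0$. Define $g_k=W(z_k)-W(0)-z_k$. Both sequences are bounded, $g_k=0$ for $k<0$, and
\begin{equation}\label{lipg}
\|g_k-g_j\|\le\sigma\|z_k-z_j\|\qquad(j,k\in\mathbb Z).
\end{equation}
For bounded sequences $p,q$ write $[p,q]=\sum_{k\ge0}s^k\langle(Dp)_k,q_k\rangle$ and $\widetilde p(\zeta)=\sum_{k\ge0}p_k\zeta^k$, the latter with values in the complexification of $\HH$. Since $W(z_k)=0$ for $k\ge N$, \eqref{gen} gives
\begin{equation}\label{split}
\sum_{k<N}s^k\langle(Dz)_k,W(z_k)\rangle=[z,z+g]+(1-s)^a\langle\widetilde z(s),W(0)\rangle.
\end{equation}

We have $(Dz)_k=\sum_{j\ge1}b_j(z_k-z_{k-j})$ and
\[
2\langle z_k-z_{k-j},z_k\rangle=\|z_k-z_{k-j}\|^2+\|z_k\|^2-\|z_{k-j}\|^2.
\]
Multiplying by $s^kb_j$ and summing, we obtain
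\begin{equation}\label{energy}
2[z,z]=\sum_{k\ge0}s^k\sum_{j\ge1}b_j\|z_k-z_{k-j}\|^2+(1-s)^a\sum_{k\ge0}s^k\|z_k\|^2.
\end{equation}
The same identity holds for $g$, so \eqref{lipg} implies $[g,g]\le\sigma^2[z,z]$.

In the rest of the proof, integrals are taken over the circle $|\zeta|=\sqrt s$ with normalized arc length. Put $\lambda(\zeta)=(1-\zeta)^a$. Its real part is positive, and Parseval's identity gives
\[
[z,z]=\int\re\lambda\,\|\widetilde z\|^2,\qquad [g,g]=\int\re\lambda\,\|\widetilde g\|^2,\qquad
|[z,g]|\le\int|\lambda|\,\|\widetilde z\|\,\|\widetilde g\|.
\]
With $I=\int\frac{|\lambda|^2}{\re\lambda}\|\widetilde z\|^2$, the Cauchy--Schwarz inequality yields
\[
|[z,g]|\le I^{1/2}[g,g]^{1/2}\le\sigma I^{1/2}[z,z]^{1/2}\le\tfrac12\bigl(\sigma^2I+[z,z]\bigr).
\]
Therefore
\begin{equation}\label{freq0}
[z,z+g]\ge\frac12\int\bigl(\re\lambda-\sigma|\lambda|\bigr)\Bigl(1+\frac{\sigma|\lambda|}{\re\lambda}\Bigr)\|\widetilde z\|^2.
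\end{equation}

We now bound the first factor. For $\psi\in[0,\pi/2]$, the quantity $\cos(a\psi)$ is a concave function of $\cos\psi$. Indeed, its derivative with respect to $\cos\psi$ is $a\sin(a\psi)/\sin\psi$, which is nondecreasing in $\psi$ because $a\cot(a\psi)\ge\cot\psi$. The values at $\psi=0$ and $\psi=\pi/2$ are $1$ and $\cos(\pi a/2)\ge\sigma$. Hence
\[
\cos(a\psi)\ge\sigma+(1-\sigma)\cos\psi.
\]
Take $\psi=|\arg(1-\zeta)|$ and use $\re(1-\zeta)\ge1-\sqrt s\ge(1-s)/2$. This gives
\begin{equation}\label{slack}
\re\lambda-\sigma|\lambda|\ge\frac{(1-\sigma)(1-s)}2\,|1-\zeta|^{a-1}>0.
\end{equation}
In particular, \eqref{freq0} implies
\begin{equation}\label{freq}
[z,z+g]\ge\frac12\int\bigl(\re\lambda-\sigma|\lambda|\bigr)\|\widetilde z\|^2.
\end{equation}

(a) The function $f(\zeta)=(1-\zeta)^{(a-1)/2}\,\widetilde z(\zeta)=\sum_{k\ge0}f_k\zeta^k$ is holomorphic in the unit disc. By the Parseval and Cauchy--Schwarz relations,
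\[
\int|1-\zeta|^{a-1}\|\widetilde z\|^2=\sum_{k\ge0}s^k\|f_k\|^2\ge(1-s)\|f(s)\|^2=(1-s)^a\|\widetilde z(s)\|^2.
\]
By \eqref{slack} and \eqref{freq}, the right-hand side of \eqref{split} is thus at least
\[
\frac{1-\sigma}4(1-s)^{1+a}\|\widetilde z(s)\|^2-(1-s)^a\|\widetilde z(s)\|\,\|W(0)\|.
\]
Minimizing this quadratic in $\|\widetilde z(s)\|$ proves (a).

(b) Since $|\lambda|\cos(\pi a/2)\le\re\lambda$, \eqref{freq} gives $[z,z+g]\ge2c\,[z,z]$. The terms with $j>k$ in \eqref{energy} give $2[z,z]\ge\sum_{k<N}s^kt_k\|z_k\|^2$. Insert both estimates in \eqref{split} and let $s\uparrow1$.
\end{proof}

\section{Main results}\label{sec3}

Denote by $S=(A+B)^{-1}(0)$ the solution set of \eqref{pb}. We fix a reference mapping $u:\HH\to\HH$, which the algorithm may use, and a stepsize $\gamma>0$.

\medskip
\noindent\textbf{Assumption 1.} There are a point $x^*\in S$ and a mapping $v:\HH\to\HH$, $\kappa$-conditioned relative to $u$, such that $(A+B,v)$ is monotone at $x^*$.

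\medskip
\noindent\textbf{Assumption 2.} The pair $(A,u)$ is $L$-Lipschitz continuous with $L>0$, the set $\ran u$ is a linear subspace, and
\[
\ran A\subset\ran u\subset\ran(\gamma B+u).
\]

Assumption~2 consists of the Lipschitz and range conditions of \cite[Theorem~3.4]{LMT}, imposed on $u$ instead of the kernel. For $u=\Id$ it holds whenever $A$ is Lipschitz continuous and $B$ is maximally monotone. It also ensures that every step below can be carried out, because $w_k$ and $z_k$ stay in $\ran u$.

\medskip
\noindent\textbf{Algorithm 1.} Choose $x_0\in\HH$, $\tau>0$ and $a\in(0,1]$. For $k\ge0$, compute
\[
\begin{cases}
y_k\in(\gamma B+u)^{-1}\bigl(u(x_k)-\gamma Ax_k\bigr),\\[2pt]
w_k=\gamma^{-1}\bigl(u(x_k)-u(y_k)\bigr)+Ay_k-Ax_k,\\[2pt]
z_k=u(x_k)-\tau\gamma w_k,\\[2pt]
x_{k+1}\in u^{-1}\Bigl(t_{k+1}\,u(x_0)+\sum_{j=1}^{k+1}b_j\,z_{k+1-j}\Bigr).
\end{cases}
\]
\emph{Output after $N$ iterations.} Among the indices $k<N$ with $\|w_k\|^2\le\frac2N\sum_{j<N}\|w_j\|^2$, let $k(N)$ be one for which $z_k$ is closest to $\frac1N\sum_{j<N}z_j$. Return $(\hat x_N,\hat y_N,\hat w_N)=(x_{k(N)},y_{k(N)},w_{k(N)})$.

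\medskip
At least $N/2$ indices are eligible in the output rule. The first line of the iteration shows that $w_k\in(A+B)(y_k)$. Each iteration uses two values of $A$ and one resolvent. For $a=\tau=1$ and $u=v$, the iteration is \eqref{old}.

\begin{theorem}\label{thm1}
Let Assumptions~1 and~2 hold, and let
\begin{equation}\label{par}
\gamma<\frac1{\kappa L},\qquad
\tau\le\frac{\sqrt{1-\gamma^2L^2}-\sqrt{1-\kappa^{-2}}}8,\qquad
a\le a_\kappa:=\frac2\pi\arcsin\frac1\kappa.
\end{equation}
Put $R=\|u(x_0)-u(x^*)\|$ and $\varepsilon_N=3R/(\tau\gamma N^{a/2})$. Algorithm~1 has the following properties.
\begin{enumerate}[(i)]
\item For every $N\ge2$,
\[
\frac1N\sum_{k<N}\|w_k\|^2\le\frac{\mathrm e\,R^2}{\tau^2\gamma^2N^a},\qquad
\|\hat w_N\|\le\varepsilon_N,\qquad
\|u(\hat y_N)-u(\hat x_N)\|\le\frac{\gamma\,\varepsilon_N}{1-\gamma L}.
\]
\item If $\gra(A+B)$ is sequentially weak-to-strong closed, every weak cluster point of $(\hat y_N)$ lies in $S$.
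\item If $(A+B)^{-1}$ is $R$-continuous at $0$ with modulus $\rho$, then $d(\hat y_N,S)\le\rho(\varepsilon_N)$ for all large $N$.
\end{enumerate}
In particular, the choice
\begin{equation}\label{default}
\gamma=\frac1{2\kappa L},\qquad\tau=\frac1{22\kappa^2},\qquad a=a_\kappa
\end{equation}
satisfies \eqref{par} and gives \eqref{headline}.
\end{theorem}

\begin{proof}
Multiplying $v$ by a positive constant, we may take $\mu=\kappa^{-2}$ in Definition~\ref{cond}. Put $\sigma=\sqrt{1-\kappa^{-2}}=\cos(\pi a_\kappa/2)$. Expanding the square gives
\[
\|(v-u)(x)-(v-u)(y)\|^2\le(\kappa^{-2}-2\kappa^{-2}+1)\|u(x)-u(y)\|^2=\sigma^2\|u(x)-u(y)\|^2.
\]
Hence $v-u=G\circ u$ for a $\sigma$-Lipschitz mapping $G$ on $\ran u$. Extend $G$ by continuity to the closure of this subspace, and then to $\HH$ by composing with the orthogonal projection. With $V=\Id+G$ we have $v=V\circ u$.

(i) Write $d_k=u(x_k)-u(y_k)$ and $r_k=\gamma w_k$. Assumption~2 gives $\|r_k-d_k\|\le\gamma L\|d_k\|$. Therefore
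\begin{equation}\label{dr}
(1-\gamma L)\|d_k\|\le\|r_k\|\le2\|d_k\|
\end{equation}
and
\[
2\langle r_k,d_k\rangle\ge\|r_k\|^2+(1-\gamma^2L^2)\|d_k\|^2\ge2\sqrt{1-\gamma^2L^2}\,\|r_k\|\,\|d_k\|.
\]
Put $\nu=\sqrt{1-\gamma^2L^2}-\sigma$, so that $\nu\ge8\tau$. Let $q\in\HH$ satisfy $\langle w_k,v(y_k)-q\rangle\ge0$. Since $z_k-u(y_k)=d_k-\tau r_k$, we obtain
\begin{align}
\langle r_k,V(z_k)-q\rangle
&\ge\langle r_k,V(z_k)-V(u(y_k))\rangle\notag\\
&\ge\langle r_k,d_k-\tau r_k\rangle-\sigma\|r_k\|\,\|d_k-\tau r_k\|\notag\\
&\ge\nu\|r_k\|\,\|d_k\|-2\tau\|r_k\|^2\ \ge\ 2\tau\|r_k\|^2.\label{margin}
\end{align}
By Assumption~1, this applies to $q=v(x^*)$.

Set $z'_k=z_k-u(x_0)$. Because $t_k+\sum_{j=1}^kb_j=1$, the last two lines of the iteration say that
\begin{equation}\label{dyn}
(Dz')_k=z_k-u(x_k)=-\tau r_k\qquad(k\ge0).
\end{equation}
Apply Lemma~\ref{key}(a) to $z'$ and to $W(z)=V(u(x_0)+z)-v(x^*)$. Here $\|W(0)\|\le R/\kappa$ and $\kappa^2(1-\sigma)=1/(1+\sigma)\ge1/2$. Together with \eqref{margin} and \eqref{dyn}, the lemma gives
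\[
2\tau^2\sum_{k<N}s^k\|r_k\|^2\le-\sum_{k<N}s^k\langle(Dz')_k,W(z'_k)\rangle\le2R^2(1-s)^{a-1}.
\]
For $s=1-1/N$ we have $s^k\ge1/\mathrm e$ when $k<N$, and the first estimate follows. The second follows from the output rule and $2\mathrm e<9$. The third follows from \eqref{dr}.

(ii) This holds because $\hat w_N\in(A+B)(\hat y_N)$ and $\hat w_N\to0$.

(iii) For large $N$, we have $\hat y_N\in(A+B)^{-1}(\hat w_N)\subset S+\rho(\varepsilon_N)\mathbb B$.

Finally, if $\gamma L=1/(2\kappa)$, then $\nu\ge\frac12(1-\gamma^2L^2-\sigma^2)=3/(8\kappa^2)$. Thus \eqref{default} satisfies \eqref{par}, and $3/(\tau\gamma)=132\kappa^3L$.
\end{proof}

Suppose now that pair monotonicity holds everywhere, which is the case when $(A,v)$ and $(B,v)$ are both monotone. Any order below $a_\kappa$ then gives convergence in norm. The term $t_ku(x_0)$ plays the role of the anchor in Halpern's iteration \cite{Halpern}.

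\begin{theorem}\label{thm2}
In the setting of Theorem~\ref{thm1}, let $(A+B,v)$ be monotone and let $a<a_\kappa$. Then $(u(\hat x_N))$ and $(u(\hat y_N))$ converge strongly to a common limit. If, in addition, $u^{-1}:\ran u\to\HH$ is single-valued and Lipschitz continuous and $\gra(A+B)$ is closed in norm, then $(\hat x_N)$ and $(\hat y_N)$ converge strongly to a point of $S$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof. The set $\{(v(y),w):(y,w)\in\gra(A+B)\}$ is monotone. Let $M$ be a maximally monotone extension of it. Then $Z=M^{-1}(0)$ is closed and convex, and it contains $v(x^*)$. Since $G$ is a contraction, $V$ is a bijection whose inverse is strongly monotone and Lipschitz continuous. Lemma~\ref{facts}(c) gives $\bar q\in Z$ such that, with $\bar u=V^{-1}(\bar q)$ and $p=\bar u-u(x_0)$,
\begin{equation}\label{vi}
\langle p,q-\bar q\rangle\ge0\qquad(q\in Z).
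\end{equation}

Put $h_k=z_k-\bar u$ and $W(h)=V(\bar u+h)-\bar q$, so that $W(0)=0$. Since $z'_k=h_k+p$, \eqref{dyn} gives $(Dh)_k=-\tau r_k-t_kp$. By monotonicity of $M$, \eqref{margin} holds with $q=\bar q$. Lemma~\ref{key}(b) therefore yields
\begin{equation}\label{anch}
c\sum_{k<N}t_k\|h_k\|^2+2\tau^2\sum_{k<N}\|r_k\|^2\le-\sum_{k<N}t_k\langle p,W(h_k)\rangle.
\end{equation}

Fix $\varepsilon>0$. We claim that there is $C>0$ with
\begin{equation}\label{claim}
-\langle p,W(h_k)\rangle\le\varepsilon+\frac c2\|h_k\|^2+C\|r_k\|^2\qquad\text{for all }k.
\end{equation}
Otherwise, for each integer $m\ge1$, some index $k_m$ violates \eqref{claim} with $C=m$. The left-hand side is at most $2\|p\|\,\|h_k\|$, so $(h_{k_m})$ is bounded and $r_{k_m}\to0$. By \eqref{dr}, $z_{k_m}-u(y_{k_m})\to0$, and hence
\[
W(h_{k_m})-\bigl(v(y_{k_m})-\bar q\bigr)\to0.
\]
Thus $(v(y_{k_m}))$ has a weak cluster point $q$, which lies in $Z$ by Lemma~\ref{facts}(b). It satisfies $-\langle p,q-\bar q\rangle\ge\varepsilon$, contrary to \eqref{vi}. This proves the claim.

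Since $t_k\to0$, we have $Ct_k\le2\tau^2$ for all but finitely many $k$. Hence \eqref{anch} and \eqref{claim} give a constant $C'$, independent of $N$, with
\[
\frac c2\,t_N\sum_{k<N}\|h_k\|^2\le\frac c2\sum_{k<N}t_k\|h_k\|^2\le\varepsilon\sum_{k<N}t_k+C'.
\]
Here $a<1$. The identity $(k+1)t_{k+1}-kt_k=(1-a)t_k$ shows that $\sum_{k<N}t_k=Nt_N/(1-a)$, and this tends to infinity by \eqref{gen}. Dividing by $Nt_N$ and recalling that $\varepsilon$ is arbitrary, we obtain
\[
\Delta_N^2:=\frac1N\sum_{k<N}\|z_k-\bar u\|^2\longrightarrow0.
\]

Let $\bar z_N=\frac1N\sum_{k<N}z_k$. Then $\|\bar z_N-\bar u\|\le\Delta_N$ and $\sum_{k<N}\|z_k-\bar z_N\|^2\le N\Delta_N^2$. At least $N/2$ indices are eligible in the output rule, so $\|z_{k(N)}-\bar z_N\|^2\le2\Delta_N^2$. Thus $z_{k(N)}\to\bar u$. By Theorem~\ref{thm1}(i), $u(\hat x_N)$ and $u(\hat y_N)$ also tend to $\bar u$.

If $u^{-1}$ is Lipschitz continuous, $(\hat x_N)$ and $(\hat y_N)$ are Cauchy sequences with a common limit. If the graph is closed, this limit lies in $S$ because $\hat w_N\to0$.
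\end{proof}

Linear convergence is obtained in \cite[Theorems~3.1--3.3]{LMT} under strong monotonicity or cocoercivity conditions, by an algorithm that uses the kernel. When the kernel is unknown, we restart Algorithm~1.

\medskip
\noindent\textbf{Algorithm 2.} Choose $(y^0,w^0)\in\gra(A+B)$, for instance by one iteration of Algorithm~1. For $j\ge0$, run Algorithm~1 from $x_0=y^j$ until $\|w_k\|\le\|w^j\|/2$, and set $(y^{j+1},w^{j+1})=(y_k,w_k)$.

\begin{theorem}\label{thm3}
In the setting of Theorem~\ref{thm1}, suppose that for some $\chi>0$,
\begin{equation}\label{eb}
\|u(y)-u(x^*)\|\le\chi\|w\|\qquad\text{for all }(y,w)\in\gra(A+B).
\end{equation}
Then each run in Algorithm~2 takes at most $N_0=\max\bigl\{2,\lceil(6\chi/(\tau\gamma))^{2/a}\rceil\bigr\}$ iterations, and
\[
\|u(y^j)-u(x^*)\|\le2^{-j}\chi\|w^0\|.
\]
Condition \eqref{eb} holds if $(A+B,v)$ is strongly monotone and $u$ is Lipschitz continuous.
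\end{theorem}

\begin{proof}
In run $j$ we have $R\le\chi\|w^j\|$, so $\varepsilon_{N_0}\le\|w^j\|/2$. By Theorem~\ref{thm1}(i), the run stops within $N_0$ iterations. The displayed estimate follows from \eqref{eb} and $\|w^j\|\le2^{-j}\|w^0\|$.

For the last assertion, let $\alpha$ be the constant of strong monotonicity and $L_u$ the Lipschitz constant of $u$. Then
\[
\alpha L_u^{-2}\|u(y)-u(x^*)\|^2\le\alpha\|y-x^*\|^2\le\langle w,v(y)-v(x^*)\rangle\le\kappa\mu\|w\|\,\|u(y)-u(x^*)\|,
\]
which is \eqref{eb} with $\chi=\kappa\mu L_u^2/\alpha$.
\end{proof}

We turn to the optimality of Theorem~\ref{thm1}. It suffices to consider $u=\Id$ and $B=0$. By an \emph{algorithm} we now mean any rule that produces points $x_0,\dots,x_{N-1}$, where $x_k$ is a measurable function of a random seed and of $Ax_0,\dots,Ax_{k-1}$. Its output counts as one of these points. The rule may depend on $\kappa$, $L$, $R$ and $N$.

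\begin{theorem}\label{thm4}
Let $\HH$ be separable and infinite-dimensional, and let $\kappa\ge1$, $L,R>0$ and $N\ge1$. For every algorithm there are an $L$-Lipschitz mapping $A:\HH\to\HH$, a zero $x^*$ of $A$ with $\|x^*\|\le R$, and a linear mapping $v$, $\kappa$-conditioned relative to $\Id$, such that $(A,v)$ is monotone at $x^*$ and, with probability at least $1/2$,
\[
\min_{k<N}\|Ax_k\|\ge\frac{LR}{100\,\kappa^2}\,N^{-a_\kappa/2}.
\]
\end{theorem}

\begin{proof}
Put
\[
a=a_\kappa,\qquad\beta=\frac{1-a}2,\qquad\delta=\frac{\sqrt a}5,\qquad R_0=\frac{\kappa N^{a/2}}{\sqrt a}.
\]
Then $0\le\beta<1/2$ and $\cos(\pi\beta)=1/\kappa$. We treat the case $L=3$, $R=R_0$ and prove the lower bound $\delta/4$. Rescaling the arguments and values of $A$ then gives, for general $L$ and $R$, the bound
\[
\frac{LR}{3R_0}\cdot\frac\delta4=\frac{aLR}{60\kappa}\,N^{-a/2}.
\]
This is enough because $a\ge2/(\pi\kappa)$.

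Number the coordinates of $\R^N$ from $0$ to $N-1$. Let $P_k$ keep the coordinates $0,\dots,k-1$ and set the others to zero.

\smallskip
\noindent\emph{Step 1: the kernel.} Let $T$ be the $N\times N$ Toeplitz matrix
\[
T_{jl}=\frac1{2\pi}\int_0^{2\pi}\mathrm e^{\mathrm i\beta(\theta-\pi)}\mathrm e^{-\mathrm i(j-l)\theta}\,d\theta
=\frac{\sin(\pi\beta)}{\pi(\beta+l-j)},
\]
where $T=\Id$ if $\beta=0$. The symbol $\mathrm e^{\mathrm i\beta(\theta-\pi)}$ has modulus $1$ and real part at least $1/\kappa$. By Parseval's identity,
\begin{equation}\label{toep}
\|T\|\le1,\qquad\langle T\xi,\xi\rangle\ge\kappa^{-1}\|\xi\|^2.
\end{equation}
Define $h\in\R^N$ by $h_j=(j+1)^{-\beta}$, and let $\xi^*=T^{-1}h$. Since $\|h\|^2=\sum_{i=1}^Ni^{a-1}\le N^a/a$, we have $\|\xi^*\|\le R_0$. We claim that
\begin{equation}\label{gal}
\|P_{k+1}(T\xi-h)\|\ge2\delta\qquad\text{whenever }0\le k<N\text{ and }\xi=P_k\xi.
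\end{equation}

Consider the partial fraction expansion
\[
\frac{\prod_{l=0}^{k-1}(\zeta-\beta-l)}{\prod_{j=0}^k(\zeta-j)}=\sum_{j=0}^k\frac{p_j}{\zeta-j},\qquad
p_j=\prod_{i=1}^j\Bigl(1-\frac\beta i\Bigr)\prod_{i=1}^{k-j}\Bigl(1-\frac{1-\beta}i\Bigr)\ge0,
\]
and set $p_j=0$ for $j>k$. Multiplying by $\zeta$ and letting $\zeta\to\infty$ gives $\sum_jp_j=1$. Hence $\langle p,h\rangle\ge(k+1)^{-\beta}$. If $\beta>0$, evaluation at $\zeta=\beta+l$ shows that $p$ is orthogonal to the columns $l=0,\dots,k-1$ of $T$. The same holds if $\beta=0$, since $p$ is then the $k$th unit vector.

By \eqref{prod}, $p_j^2\le i^{a-1}m^{-1-a}$, where $i=j+1$ and $m=k-j+1$. Put $r=(k+2)/2\ge1$, so that $i+m=2r$. Separating the terms with $i\ge r$ from those with $i<r$, we get
\[
\|p\|^2\le r^{a-1}\Bigl(1+\frac1a\Bigr)+r^{-1-a}\,\frac{r^a}a\le\frac3a\,r^{a-1}\le\frac6a\,(k+1)^{-2\beta}.
\]
For $\xi=P_k\xi$ we have $\langle p,P_{k+1}(T\xi-h)\rangle=-\langle p,h\rangle$. Therefore
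\[
\|P_{k+1}(T\xi-h)\|^2\ge\frac{\langle p,h\rangle^2}{\|p\|^2}\ge\frac a6\ge4\delta^2,
\]
which proves \eqref{gal}.

\smallskip
\noindent\emph{Step 2: an operator that reveals one coordinate at a time.} For $\eta>0$, let $Q_\eta$ apply $r\mapsto\operatorname{sign}(r)(|r|-\eta)_+$ to each coordinate. It is nonexpansive and moves each point by at most $\eta\sqrt N$. Let $\Pi$ be the projection onto $[-\delta,\delta]^N$. With $\eta=\delta/N$ and $\eta'=\delta/\sqrt N$, define $F:\R^N\to\R^N$ by
\[
g(\xi)=\Pi\,Q_{\eta'}\bigl(TQ_\eta(\xi)-h\bigr),\qquad
\phi_j(\xi)=\Bigl(1-\frac{\|P_jg(\xi)\|}\delta\Bigr)_+,\qquad
F_j(\xi)=\phi_j(\xi)\,g_j(\xi).
\]
We verify three properties.
\begin{enumerate}[(F1)]
\item $F$ is $3$-Lipschitz continuous.
\item $F(\xi^*)=0$, and $\langle F(\xi),T(\xi-\xi^*)\rangle\ge0$ for all $\xi$.
\item If $k<N$ and $|\xi_j|\le\eta$ for all $j\ge k$, then $F(\xi)=P_{k+1}F(P_k\xi)$ and $\|F(\xi)\|\ge\delta/4$.
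\end{enumerate}

For (F1), note that $g$ is nonexpansive and that each $\phi_j$ is $\delta^{-1}$-Lipschitz continuous. Let $m(\xi)$ be the last index with $\phi_j(\xi)>0$. It exists because $\phi_0=1$, and $\|P_{m(\xi)+1}g(\xi)\|^2\le2\delta^2$. Given $\xi$ and $\xi'$, we may assume $m(\xi)\ge m(\xi')$. In the identity
\[
F_j(\xi)-F_j(\xi')=\phi_j(\xi')\bigl(g_j(\xi)-g_j(\xi')\bigr)+\bigl(\phi_j(\xi)-\phi_j(\xi')\bigr)g_j(\xi),
\]
the last term vanishes for $j>m(\xi)$. Hence $\|F(\xi)-F(\xi')\|\le(1+\sqrt2)\|\xi-\xi'\|$.

For (F2), observe that $\|TQ_\eta(\xi)-T\xi\|\le\eta'$. So if $g_j(\xi)\ne0$, then $(T\xi-h)_j$ is nonzero and has the sign of $g_j(\xi)$. Both assertions follow, as $T\xi-h=T(\xi-\xi^*)$.

For (F3), the hypothesis gives $Q_\eta(\xi)=Q_\eta(P_k\xi)$, so $F(\xi)=F(P_k\xi)$. Applying \eqref{gal} to $Q_\eta(\xi)$, we find
\[
\bigl\|P_{k+1}Q_{\eta'}\bigl(TQ_\eta(\xi)-h\bigr)\bigr\|\ge2\delta-\eta'\sqrt N=\delta.
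\]
The projection $\Pi$ either leaves these $k+1$ coordinates unchanged or gives one of them the modulus $\delta$. Thus $\|P_{k+1}g(\xi)\|\ge\delta$, and $F_j(\xi)=0$ for $j>k$. Let $m$ be the first index with $\|P_{m+1}g(\xi)\|\ge\delta/2$. Then $\phi_j(\xi)\ge1/2$ for $j\le m$, and so $\|F(\xi)\|\ge\delta/4$.

\smallskip
\noindent\emph{Step 3: hiding the coordinates.} Let $(e_i)$ be an orthonormal basis of $\HH$. We simulate the algorithm and choose deterministic indices $i_0<\dots<i_{N-1}$ along the way. Suppose that $i_0,\dots,i_{k-1}$ and the first $k$ answers have been defined. They determine the random point $x_k$. Its coefficients tend to zero, so there is $i_k$, larger than the previous indices, with
\begin{equation}\label{small}
\mathbb P\Bigl(\sup_{i\ge i_k}|\langle x_k,e_i\rangle|>\eta\Bigr)\le\frac1{2N}.
\end{equation}
We give the algorithm the answer
\[
\sum_{j\le k}F_j(\xi^k)\,e_{i_j},\qquad\text{where }\ 
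\xi^k=\bigl(\langle x_k,e_{i_0}\rangle,\dots,\langle x_k,e_{i_{k-1}}\rangle,0,\dots,0\bigr).
\]

After $N$ steps, define the isometry $U\xi=\sum_j\xi_je_{i_j}$ and set
\[
A=U\circ F\circ U^*,\qquad v=UTU^*+(\Id-UU^*),\qquad x^*=U\xi^*.
\]
By \eqref{toep}, $v$ is $\kappa$-conditioned relative to $\Id$. By (F1) and (F2), $A$ is $3$-Lipschitz continuous, $Ax^*=0$, and
\[
\langle Ax,v(x)-v(x^*)\rangle=\langle F(U^*x),T(U^*x-\xi^*)\rangle\ge0.
\]
With probability at least $1/2$, none of the $N$ events in \eqref{small} occurs. In that case (F3) applies to each $U^*x_k$. It shows that the $k$th simulated answer equals $Ax_k$ and has norm at least $\delta/4$. By induction on $k$, the simulation is then the true run of the algorithm on $A$, which proves the theorem.
\end{proof}

\begin{remark}
(a) Under the hypotheses of \cite[Theorem~3.4]{LMT} we may take $u=v$ and $\kappa=1$, and the stepsize condition becomes $\gamma<1/L$, as in that theorem. Theorems~\ref{thm1} and~\ref{thm2} then give each of its conclusions for the output of Algorithm~1, with a rate and with strong convergence. The step is under-relaxed, since \eqref{par} requires $\tau<1/8$.

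(b) If the kernel in Theorem~\ref{thm4} were disclosed, Theorem~\ref{thm1} with $u=v$ would give the order $N^{-1/2}$. The smaller exponent for $\kappa>1$ is therefore caused by not knowing $v$. The hard kernels are linear, so allowing nonlinear ones does not lower the exponent further.

(c) The number $\kappa$ need not be known either, provided that the range condition holds for all $\gamma>0$. Let $m=\lceil\ln N\rceil$. For each $a\in\{1/m,2/m,\dots,1\}$, perform $N$ iterations with the parameters \eqref{default} computed from $\kappa'=1/\sin(\pi a/2)$, and keep the smallest residual. Once $m\ge1/a_\kappa$, the largest grid value $a\le a_\kappa$ satisfies $a\ge a_\kappa-1/m$ and $a\ge a_\kappa/2$. Hence $N^{-a/2}\le\sqrt{\mathrm e}\,N^{-a_\kappa/2}$ and $\kappa\le\kappa'\le2\kappa$. So \eqref{headline} holds up to the factor $8\sqrt{\mathrm e}$, at the cost of $N\lceil\ln N\rceil$ iterations.

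(d) Optimality is proved for the class defined by Assumption~1, and we do not claim it for the smaller class of Theorem~\ref{thm2}. Our estimates concern the mean squared residual and the selected output; they give no comparable rate for the last iterate. They count evaluations of $A$ and of the resolvent. As written, Algorithm~1 also stores all the $z_k$ and performs $O(N^2)$ vector operations.
\end{remark}

\section{Examples}\label{sec4}

\begin{example}\label{ex1}
This example shows why the averaging is needed. In $\R^2$, take $B=0$, $u=\Id$ and
\[
A=\begin{bmatrix}-1&-1\\1&-1\end{bmatrix},\qquad v=\begin{bmatrix}1&-1\\1&1\end{bmatrix}.
\]
Then $\langle Ax,vx\rangle=0$, so $(A,v)$ is monotone. Moreover $S=\{0\}$ and $L=\kappa=\sqrt2$, which gives $a_\kappa=1/2$.

Identify $\R^2$ with $\mathbb C$, so that $A$ is multiplication by $-1+\mathrm i$. For $a=1$, Algorithm~1 is the relaxed Tseng iteration with the identity in place of $v$:
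\[
x_{k+1}=\bigl(1+\tau\gamma-\mathrm i\,\tau\gamma(1+2\gamma)\bigr)x_k.
\]
It diverges from every $x_0\ne0$, for all $\gamma,\tau>0$. With $\gamma=1/4$, $\tau=1/44$ and $a=1/2$, Theorem~\ref{thm1} instead gives $\|A\hat y_N\|\le528\,\|x_0\|\,N^{-1/4}$, so that $\hat y_N\to0$.
\end{example}

\begin{example}
Let $C\subset\R^n$ be a product of closed intervals, and let $B=N_C$ be its normal cone operator. Let $A=M\circ v$, where $M$ is monotone and Lipschitz continuous,
\[
v(x)=\bigl(\varphi_1(x_1),\dots,\varphi_n(x_n)\bigr),
\]
and all difference quotients of the $\varphi_i$ lie in $[1,\kappa]$. Suppose that $S\neq\varnothing$ and that only the composition $A$ can be evaluated.

The pair $(A,v)$ is monotone because $M$ is. The pair $(B,v)$ is monotone because $N_C$ acts coordinatewise and each $\varphi_i$ is increasing. The first example of \cite{LMT} is of this type, with $v=\operatorname{diag}(1,3,3)$. For unknown or nonlinear $\varphi_i$, \cite[Theorem~3.4]{LMT} cannot be used with this kernel. Algorithm~1 with $u=\Id$ needs only values of $A$ and projections onto $C$. By Theorems~\ref{thm1} and~\ref{thm2}, for each $a<a_\kappa$ its output converges to a solution, with a residual bound $O(N^{-a/2})$ that has no explicit dependence on $n$.
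\end{example}

\section{Conclusion}\label{sec5}

Splitting under pair monotonicity does not require the kernel to be constructed. It is enough that a kernel exists, possibly nonlinear, that is $\kappa$-conditioned relative to a mapping whose resolvent can be computed. With monotonicity at a single solution, the optimal dimension-free order of the residual is $N^{-\arcsin(1/\kappa)/\pi}$, and an averaged Tseng iteration attains it. Our upper and lower bounds differ by a factor of order $\kappa^5$, and closing this gap remains open. It would also be useful to determine the complexity for unknown nonlinear kernels in fixed dimension, and to obtain convergence of the iterates from monotonicity at one solution alone.

\begin{thebibliography}{99}

\bibitem{ACL} S. Adly, M. G. Cojocaru, B. K. Le, State-dependent sweeping processes: asymptotic behavior and algorithmic approaches, J. Optim. Theory Appl. 202, 932--948, 2024.

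\bibitem{Alikhanov} A. A. Alikhanov, A priori estimates for solutions of boundary value problems for fractional-order equations, Differ. Equ. 46, 660--666, 2010.

\bibitem{AFSZ} I. Anagnostides, G. Farina, T. Sandholm, B. H. Zhang, A polynomial-time algorithm for variational inequalities under the Minty condition, arXiv:2504.03432, 2025.

\bibitem{BC} H. H. Bauschke, P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BS} A. B\"ottcher, B. Silbermann, \emph{Introduction to Large Truncated Toeplitz Matrices}, Springer, 1999.

\bibitem{BuiC} M. N. B\`ui, P. L. Combettes, Warped proximal iterations for monotone inclusions, J. Math. Anal. Appl. 491, 124315, 2020.

\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Math. Program. 184, 71--120, 2020.

\bibitem{DFZ} C. Daskalakis, G. Farina, B. H. Zhang, Polynomial-time computation of $\ell_p$-contraction fixed points for even $p$, arXiv:2607.23863, 2026.

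\bibitem{Halpern} B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73, 957--961, 1967.

\bibitem{LDT} B. K. Le, M. N. Dao, M. Th\'era, Solving non-monotone inclusions using monotonicity of pairs of operators, J. Optim. Theory Appl. 207, article 18, 2025.

\bibitem{LMT1} B. K. Le, Z. Mazgouri, M. Th\'era, Monotonicity of pairs of operators and generalized inertial proximal method, arXiv:2601.12738, 2026.

\bibitem{LMT} B. K. Le, Z. Mazgouri, M. Th\'era, Splitting algorithms using pairs monotonicity to solve the sum of two non-monotone operators problem, arXiv:2609.27974, 2026.

\bibitem{LTPV} B. K. Le, M. T. Tran, T. T. T. Pham, K. T. Vo, Reducing the Lipschitz constant in Tseng algorithm and the convergence analysis, arXiv:2609.29552, 2026.

\bibitem{Lubich} C. Lubich, Discretized fractional calculus, SIAM J. Math. Anal. 17, 704--719, 1986.

\bibitem{Matignon} D. Matignon, Stability results for fractional differential equations with applications to control processing, Computational Engineering in Systems Applications 2, 963--968, 1996.

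\bibitem{MS} R. D. C. Monteiro, B. F. Svaiter, On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean, SIAM J. Optim. 20, 2755--2787, 2010.

\bibitem{NY} A. S. Nemirovski, D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.

\bibitem{PR} J.-C. Pesquet, F. Rold\'an, Nonlinear forward-backward algorithm for solving non-monotone+Lipschitz inclusions with applications to adjoint mismatch problems, arXiv:2608.22687, 2026.

\bibitem{SFJ} A. Soleymani, G. Farina, P. Jaillet, Resolvent ellipsoid for Minty set inclusions, arXiv:2611.11691, 2026.

\bibitem{SS} M. V. Solodov, B. F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7, 323--345, 1999.

\bibitem{Tseng} P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38, 431--446, 2000.

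\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, Advances in Neural Information Processing Systems 29, 2016.

\bibitem{ZF} G. Zames, P. L. Falb, Stability conditions for systems with monotone and slope-restricted nonlinearities, SIAM J. Control 6, 89--108, 1968.

\end{thebibliography}

\end{document}
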